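# CUTTING TREES IN TWO: A SHORT PROOF THAT DISTINGUISHABLE TREE LANGUAGES ARE LEARNABLE FROM TEXT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernau showed that, for every distinguishing function $\delta$, a state merging algorithm with polynomial update time identifies the $\delta$-distinguishable tree languages from text, and that these languages give learnable best approximations of all regular tree languages. We prove both statements by one short argument. Every large tree of a regular language can be cut into two large pieces. Shrinking one piece, the other, or both gives three smaller trees of the language, and a distinguishable automaton that accepts these three must accept the original tree.

**Mathematics Subject Classification.** 68Q32, 68Q45.

## 1. Introduction

Parse trees, terms and structured documents often reach a learner as positive examples only. In Gold's model of learning from text [9], such data do not suffice to identify all regular languages, so one looks for large identifiable subclasses. Angluin [1] found the reversible string languages, and Sakakibara [16] carried her method over to trees. Fernau [8] extended both results to a family of classes $\delta$-DT, where the parameter $\delta$ is an arbitrary deterministic tree automaton. His main result says that the algorithm $\delta$-`Ident` identifies $\delta$-DT with polynomial update time and, on a regular target outside the class, converges to the best approximation from above. We reprove it as Theorem 6.1.

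The proof in [8] has four stages:

- a characterization theorem for $\delta$-DT;
- a telltale set, built from the states and transitions of a canonical automaton;
- an analysis of the algorithm through partitions and an embedding into that automaton;
- a separate theory of approximation, which uses an iterated hull operator on possibly nonregular languages and ends by referring to an argument of Kobayashi and Yokomori [11].

Related work includes that of Besombes and Marion [4, 5] on reversible dependency trees, and that of Heinz, Kasprzik and Kötzing [10], who place the reversible languages in a lattice framework. Clark and Eyraud [7] learn substitutable context-free languages, and Kuriyama [13, 14] studies versions in which a finite typing plays the part of $\delta$. His learners are not state merging algorithms, but their convergence is again proved with witnesses attached to a grammar for the target.

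Our proof rests on Lemma 4.1: *every regular tree language is forced by its small members*, in the sense that a distinguishable language containing them contains the whole language. The lemma is proved by a single cut, with no specially constructed sample and no canonical automaton. It does not ask the target to be distinguishable, so exact and approximate identification become the same statement. The first and fourth stages above are then unnecessary. For the third, we treat the three kinds of conflict in the algorithm as one and follow a morphism through the merges.

Several ingredients are borrowed, although we prove all that we use. The algorithm and Lemmas 3.3 and 3.4 are Fernau's, after Angluin and Sakakibara. Property (R) below is one of Fernau's characterizations and is a tree form of substitutability. The morphism argument is the usual one for Stallings foldings [17]; as we recall, Besombes and Marion also argue with homomorphisms. Cutting a tree into two large pieces is a classical device, going back to Lewis, Stearns and Hartmanis [15]. Lemma 4.1 is an analogue of the theorem of Anisimov and Seifert [2] that rational subgroups are finitely generated; see [3] for that theorem and [12] for the connection between such groups and reversible languages. Our contribution is to obtain convergence and approximation together from the cut.

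Sections 2 and 3 introduce the notions involved. Section 4 contains the cutting argument, Section 5 the algorithm, and Section 6 the theorem. Section 7, which the proof does not use, recovers the two intermediate theorems of [8] that we bypass.

## 2. Definitions

We keep the conventions of [8]; for background see [6].

**Trees.** Let $V$ be a finite ranked alphabet, $V_k$ its set of symbols of rank $k$, and $r$ the largest rank. A symbol may have several ranks. Trees are the terms over $V$, and the elements of $V_0$ are called *constants*. The set of subtrees of members of a language $T$ is $\mathrm{ST}(T)$.

A *context* is a tree in which exactly one leaf, the *hole*, carries a new symbol $\$$. Putting a tree $s$ into the hole of $u$ gives $u\#s$. The *size* $|\cdot|$ counts the nodes other than the hole, so $|u\#s|=|u|+|s|$. We write
$$U_T(s)=\{u\mid u\#s\in T\},\qquad T_{\le N}=\{t\in T\mid |t|\le N\}.$$

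**Tree automata.** An *automaton* $A$ has a finite set $Q$ of states, disjoint from $V_0$, and a set of *rules* of two kinds:

- *transitions* $(f;q_1,\dots,q_k,q)$, with $k\ge1$, $f\in V_k$, arguments $q_i\in Q\cup V_0$ and result $q\in Q$;
- *final rules* $(\top;q)$, which declare $q\in Q$ final.

The items after the semicolon are the *entries* of the rule. A *run* on a tree labels each leaf with its own constant and each inner node with a state, in accordance with the transitions. It is *accepting* if the label of the root is final. The trees with an accepting run form $T(A)$. States that occur in no run are always discarded, and $A$ is *stripped* if every state occurs in an accepting run.

The automaton is *deterministic* if no two transitions differ only in their result. Then a tree $t$ has at most one run, and $A(t)$ denotes its root label when it exists. If $A(s)=A(t)$, replacing a subtree $s$ by $t$ does not change the rest of a run. The *regular* languages are those accepted by deterministic automata. With these conventions, no one-node tree is accepted.

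**Morphisms.** A *morphism* $A\to B$ maps states to states, fixes the constants, and, applied entry by entry, maps rules to rules. It carries runs to runs and accepting runs to accepting runs. Its existence therefore implies $T(A)\subseteq T(B)$.

## 3. Function distinguishability

Fix a deterministic automaton $A_\delta$ all of whose states are final. The partial map $\delta(t)=A_\delta(t)$ is a *distinguishing function*, and we call $\delta(t)$ the *type* of $t$. A constant is its own type and shares it with no other tree.

**Definition 3.1** ([8, Def. 3.1]). A deterministic automaton $A$ is *$\delta$-distinguishable* if the following hold.

1. For each state $q$, the function $\delta$ is defined and constant on $\{t\mid A(t)=q\}$. Its value there is the type $\delta(q)$.
2. Let $p\ne q$. If both are final, or if some transition becomes another one when a single argument $p$ is changed to $q$, then $\delta(p)\ne\delta(q)$.

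The languages of these automata form the class $\delta$-DT.

In [8], the position of the changed argument is printed as $1\le i<k$. The algorithm and Lemma 4.2 of that paper use all $k$ positions, and so do we.

Call an automaton *typed* if it comes with a morphism into $A_\delta$, whose values are the types of its states. A *conflict* in a typed automaton is a pair of distinct states $p,q$ of equal type such that some rule becomes another rule when a single entry $p$ is changed to $q$.

**Remark 3.2.** *An automaton is $\delta$-distinguishable exactly when it is typed and has no conflict.*

Indeed, assume that $A$ is deterministic and satisfies condition 1. For a transition $(f;q_1,\dots,q_k,q)$, choose $s_i$ with $A(s_i)=q_i$. The run of $A_\delta$ on $f(s_1,\dots,s_k)$ ends with $(f;\delta(q_1),\dots,\delta(q_k),\delta(q))$, so $q\mapsto\delta(q)$ is a morphism. Conversely, a morphism into $A_\delta$ preserves runs and hence gives condition 1. In a typed automaton, two transitions that differ only in their result have results of equal type, because $A_\delta$ is deterministic. So determinism excludes exactly the conflicts in a result entry, and condition 2 excludes exactly the others.

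**Lemma 3.3.** *Let $A$ be $\delta$-distinguishable and $L=T(A)$. If $\delta(s)=\delta(t)$ and $u\#s,\,u\#t\in L$, then $A(s)=A(t)$. Consequently, $L$ has the rectangle property:*
$$\delta(s)=\delta(t)\ \text{ and }\ u\#s,\ u\#t,\ v\#s\in L\quad\Longrightarrow\quad v\#t\in L. \tag{R}$$

*Proof.* Compare the accepting runs on $u\#s$ and $u\#t$ at the nodes of $u$, including the hole. Off the path from the root to the hole they agree, by determinism. On the path their labels have equal types, since $\delta(s)=\delta(t)$. If they differed, the two labels at the highest node of difference would form a conflict. It would be witnessed by the transitions used at the parent, or by two final rules if the node is the root. Hence $A(s)=A(t)$, and $s$ may be replaced by $t$ in any accepted tree. $\square$

It remains to name the limit of the learner. Let $T\subseteq T(A_\delta)$ be regular. Put $[s]=(U_T(s),\delta(s))$ for $s\in\mathrm{ST}(T)\setminus V_0$, and $[a]=a$ for constants. The *$\delta$-canonical automaton* $A(T,\delta)$ has the pairs $[s]$ as states, and the rules
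$$\bigl(f;[s_1],\dots,[s_k],[s]\bigr)\ \text{ for } s=f(s_1,\dots,s_k)\in\mathrm{ST}(T)\setminus V_0,\qquad (\top;[t])\ \text{ for } t\in T.$$
This is the stripped product of the minimal automaton of $T$ with $A_\delta$, written out.

**Lemma 3.4.** *A stripped $\delta$-distinguishable automaton $A$ with language $T$ is isomorphic to $A(T,\delta)$ via $A(s)\mapsto[s]$.*

*Proof.* Let $s,t\in\mathrm{ST}(T)$. If $A(s)=A(t)$, then $s$ and $t$ have the same contexts and the same type, so $[s]=[t]$. The converse follows from Lemma 3.3, since $U_T(s)\neq\emptyset$. As $A$ is stripped, each of its states and rules is used in an accepting run. They are therefore exactly those listed above, with $A(\cdot)$ in place of $[\cdot]$. $\square$

## 4. Inferrability

The next lemma supplies a finite telltale set for every regular target.

**Lemma 4.1** (Cutting lemma). *For every regular $T\subseteq T(A_\delta)$ there is a number $N$ such that every language $L\supseteq T_{\le N}$ with property* (R) *contains $T$.*

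*Proof.* Let $D$ be any deterministic automaton for $T$. A *cut* is a pair $(u,s)$ with $u\#s\in T$, and its *colour* is $(D(s),\delta(s))$. Choose one cut of each of the finitely many colours that occur. Let $m$ bound the sizes of both pieces of all chosen cuts, and put $N=(r+1)m+1$.

We show by induction on size that every $w\in T$ lies in $L$. We may assume $|w|>N$. Write $w=v\#t$, where $t$ is a smallest subtree with $|t|>m$. Its immediate subtrees have size at most $m$, so $|t|\le rm+1$. Hence also $|v|>m$.

Let $(u,s)$ be the chosen cut with the same colour as $(v,t)$. Since $D(s)=D(t)$, all four trees
$$\begin{matrix} u\#s &\quad& u\#t\\ v\#s &\quad& v\#t\end{matrix}$$
belong to $T$. Since $|u|<|v|$ and $|s|<|t|$, the first three are smaller than $w=v\#t$, and so belong to $L$. Since $\delta(s)=\delta(t)$, property (R) gives $w\in L$. $\square$

## 5. The inference algorithm

Let $I\subseteq T(A_\delta)$ be finite. The *base automaton* $Bs(I)$ has the state set $\mathrm{ST}(I)\setminus V_0$. It has a transition $(f;s_1,\dots,s_k,s)$ for each state $s=f(s_1,\dots,s_k)$, and its final states are the members of $I$. It is stripped and accepts $I$.

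If a deterministic automaton $B$ accepts every tree of $I$, then $s\mapsto B(s)$ is a morphism $Bs(I)\to B$. In particular, $Bs(I)$ is typed by $\delta$.

**Algorithm 5.1** ($\delta$-`Ident`). Start with $Bs(I)$. While there is a conflict $p,q$, merge the two states by replacing one with the other in all rules. Output the resulting automaton $M(I)$.

This is the algorithm of [8, Sect. 6], with its three kinds of conflict described as one. To fix names, order the subtrees by first occurrence in the input, reading each tree in preorder, and keep the earlier state in each merge.

**Lemma 5.2.** *The algorithm runs in polynomial time. Its output $M(I)$ is stripped and $\delta$-distinguishable, and it accepts the smallest language of $\delta$-DT containing $I$.*

*Proof.* Let $n$ be the total size of the input. There are at most $n$ states and $2n$ rules. Each merge removes a state, and a conflict is found by comparing all pairs of rules. For fixed $V$ and $\delta$ this takes $O(n^3)$ operations in total.

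A merge is a surjective morphism that identifies two states of equal type. The current automaton therefore stays typed and stripped, and still accepts every tree of $I$. At the end it has no conflict, so it is $\delta$-distinguishable.

Let $B$ be any $\delta$-distinguishable automaton with $I\subseteq T(B)$. Initially, $h(s)=B(s)$ is a type-preserving morphism from the current automaton to $B$. If $p,q$ is a conflict, then $h(p)=h(q)$, since otherwise the images of the two witnessing rules would exhibit a conflict in $B$. So $h$ remains a type-preserving morphism after the merge. In the end it maps $M(I)$ to $B$, whence $T(M(I))\subseteq T(B)$. $\square$

## 6. Identification and approximation

A *text* for $T$ is a sequence $t_1,t_2,\dots$ that lists exactly the members of $T$, with repetitions allowed. The *upper-best approximation* $\widehat T$ of $T$ is the smallest language of $\delta$-DT containing $T$, if there is one.

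Every language of $\delta$-DT lies inside $T(A_\delta)$, so $\widehat T$ can exist only if $T\subseteq T(A_\delta)$. This necessary condition is implicit in [8]. It holds for all regular $T$ when $\delta$ is total.

**Theorem 6.1** (Fernau [8, Thm. 6.5, Cor. 6.7, Thms. 7.8 and 7.9]). *Let $\delta$ be any distinguishing function.*

1. *For every finite $I\subseteq T(A_\delta)$, the language $\widehat I$ exists, and $\delta$-`Ident` computes $A(\widehat I,\delta)$, up to isomorphism, in polynomial time.*
2. *For every regular $T\subseteq T(A_\delta)$, the language $\widehat T$ exists. On the initial segments of any text for $T$, the output of $\delta$-`Ident` is eventually one fixed automaton, isomorphic to $A(\widehat T,\delta)$.*

*In particular, every $T\in\delta$-DT is identified in the limit with polynomial update time, and the limit is $A(T,\delta)$.*

*Proof.* Part 1 is Lemma 5.2 together with Lemma 3.4.

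For part 2, take $N$ from Lemma 4.1, and let $I$ be finite with $T_{\le N}\subseteq I\subseteq T$. By Lemmas 3.3 and 4.1, a language of $\delta$-DT contains $I$ if and only if it contains $T$. Hence $\widehat T$ exists and equals $\widehat I$, and $M(I)$ is isomorphic to $A(\widehat T,\delta)$. Since $T_{\le N}$ is finite, this applies to all sufficiently long initial segments of a text.

From then on the names of the states are fixed too. By Lemma 3.4, the state corresponding to a state $c$ of $A(\widehat T,\delta)$ is named by the earliest subtree $s$ in the text with $[s]=c$. $\square$

## 7. Discussion and prospects

The proof is now complete. It used neither the characterization theorem of [8] nor the particular telltale set constructed there. Both are of independent interest, and both follow quickly from (R). Below, $T\subseteq T(A_\delta)$ is regular and $A=A(T,\delta)$. This automaton accepts $T$ and is deterministic, stripped and typed.

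**Proposition 7.1** (cf. [8, Thm. 4.5]). *The following are equivalent:*

1. *$T\in\delta$-DT.*
2. *Some deterministic automaton $B$ for $T$ has $B(s)=B(t)$ whenever $\delta(s)=\delta(t)$ and $U_T(s)\cap U_T(t)\ne\emptyset$.*
3. *$T$ satisfies* (R). *Equivalently, for trees $s,t$ of equal type, $U_T(s)$ and $U_T(t)$ are equal or disjoint.*
4. *$A$ is $\delta$-distinguishable.*

*Proof.* Lemma 3.3 gives $1\Rightarrow2$, and $2\Rightarrow3$ and $4\Rightarrow1$ are immediate. Assume 3, and suppose that $[s],[t]$ is a conflict in $A$. If two final rules witness it, then $\$$ is a common context of $s$ and $t$. Otherwise it is witnessed by two transitions that differ in one argument. Choosing trees for the other arguments and an accepting context for the common result again gives a common context. Thus $[s]=[t]$, a contradiction. $\square$

The set $T_{\le N}$ may have many elements. This does not affect the learner, which never constructs it. A set with few elements is obtained as follows. For each state $q$ of $A$, choose a tree $t(q)$ with $A(t(q))=q$ and a context $u(q)$ with $u(q)\#t(q)\in T$, both of minimal size. Put $t(a)=a$ for constants. Fernau's set $\chi(T,\delta)$ consists of all trees $u(q)\#t(q)$ and, for each transition $(f;q_1,\dots,q_k,q)$, the tree $u(q)\#f(t(q_1),\dots,t(q_k))$. Restated with rectangles, the classical induction of [1, 8] also applies to every regular target.

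**Proposition 7.2** (cf. [8, Thm. 5.1]). *Every language $L\supseteq\chi(T,\delta)$ with property* (R) *contains $T$.*

*Proof.* Call a node of $w\in T$ *covered* if it lies in a subtree of the form $t(q)$, where $q$ is a state or a constant. We use induction on the number of uncovered nodes. If there are none, then $w=t(q)$ with $q$ final. So $u(q)=\$$ and $w\in\chi(T,\delta)$.

Otherwise, cutting at a lowest uncovered node gives $w=v\#s$ with $s=f(t(q_1),\dots,t(q_k))$. Let $q=A(s)$. Both $u(q)\#t(q)$ and $u(q)\#s$ lie in $\chi(T,\delta)$, and $v\#t(q)\in T$ has fewer uncovered nodes than $w$. Property (R) gives $w\in L$. $\square$

Finally, Lemma 4.1 uses little about trees. It needs finitely many colours, interchangeability of pieces of equal colour, and a way to cut any large object into two large pieces. It would be worth examining whether the same argument gives approximation theorems for learners of graph languages of bounded width.
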